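\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Fastest decay under a small boundary memory]{The fastest decay attainable by a small boundary memory control for the Korteweg-de Vries-Burgers equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chentouf, Guesmia, Sep\'ulveda Cort\'es and V\'ejar Asem proved decay estimates, at best exponential, for the Korteweg-de Vries-Burgers equation with a boundary memory whose kernel is positive, decreasing and convex. We determine how far such estimates can be improved by choosing the kernel, for non-critical coefficients and small data. Under their hypotheses, every exponential rate is reached by kernels of arbitrarily small mass. Once their exponential lower bound on the kernel is dropped, there are arbitrarily small kernels for which every small nonzero solution has energy $\exp(-(r+o(1))t\log t)$ with $r>0$. If the viscosity is positive, this holds for all nonzero solutions. Among estimates that are uniform for small data, the order $t\log t$ cannot be exceeded, and the best $r$ for kernels of mass at most $\eps$ is asymptotic to $\gamma/(2\log(1/\eps))$ as $\eps\to0$. Here $\gamma$ is the spectral gap of the problem without memory. For their Kuramoto-Sivashinsky system, in contrast, the attainable exponential rates are bounded, and we find their supremum.
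\end{abstract}

\maketitle

\noindent{\it AMS Classification.} 35B40, 35Q53, 45K05, 93D15.

\section{Introduction}

The Korteweg-de Vries-Burgers (KdVB) equation describes long waves that are both dispersed and damped. Chentouf, Guesmia, Sep\'ulveda Cort\'es and V\'ejar Asem \cite{CGSV} studied it on $I=(0,1)$ with a boundary control that remembers the whole past of one trace:
\begin{equation}\label{sys}
\left\{
\begin{array}{ll}
y_t-\omega_0y_{xx}+\omega_1y_{xxx}+\omega_2y_x+\omega_3yy_x=0,& x\in I,\ t>0,\\
y(0,t)=y(1,t)=0,& t>0,\\
y_x(1,t)=\omega_4y_x(0,t)+\displaystyle\int_0^\infty\alpha(s)\,y_x(0,t-s)\,ds,& t>0.
\end{array}\right.
\end{equation}
The data are $y(\cdot,0)$ and the past of $y_x(0,\cdot)$. The real constants $\omega_i$ are fixed throughout, with $\omega_0\ge0$, $\omega_1>0$ and $|\omega_4|<1$. Their hypothesis $\mathbf{(H)}$ on the kernel has three parts.
\begin{itemize}
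\item[(H1)] $\alpha\in C^2([0,\infty))$, $\beta:=-\alpha'>0$ and $\alpha(s)\to0$ as $s\to\infty$.
\item[(H2)] $\beta'\le-\xi\beta$ for a positive non-increasing $C^1$ function $\xi$ with $\int_0^\infty\xi=\infty$ and
\[
\alpha_0:=\int_0^\infty\frac{\beta}{\xi}\,ds<\alpha_*:=\frac{\omega_1(1-\omega_4^2)}{\omega_1^2(1-\omega_4^2)+(1+\omega_1\omega_4)^2}.
\]
\item[(H3)] $\beta'\ge-\xi_0\beta$ for a constant $\xi_0>0$.
\end{itemize}
With $\|\cdot\|$ the norm of $L^2(I)$, the energy is
\[
E(t)=\frac12\|y(t)\|^2+\frac12\int_0^\infty\beta(s)\eta^2(t,s)\,ds,\qquad \eta(t,s)=\int_{t-s}^ty_x(0,t')\,dt'.
\]
The stability result \cite[Theorem 4.1]{CGSV} passes the decay of the kernel on to the energy, and gives an exponential estimate when $\xi$ is constant. We ask how far this principle goes: how fast can the energy be made to decay by a memory of a given size?

Condition (H3) forces $\beta(s)\ge\beta(0)e^{-\xi_0s}$, and this alone rules out superexponential decay (see \eqref{hist}). We therefore call $\alpha$ \emph{admissible} if it satisfies (H1) and (H2). Let $r(\alpha)$ be the supremum of the numbers $r\ge0$ for which there are $C,\delta>0$ such that
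\begin{equation}\label{rate}
E(t)\le Ce^{-rt\log t}E(0)\qquad\text{whenever } t\ge1\text{ and }E(0)\le\delta,
\end{equation}
and put
\[
r_*(\eps)=\sup\Big\{r(\alpha):\ \alpha\text{ admissible},\ \int_0^\infty\alpha\le\eps\Big\}.
\]
The coefficients are called \emph{non-critical} if
\begin{equation}\label{NC}
b:=\frac{\omega_2}{\omega_1}-\frac{\omega_0^2}{3\omega_1^2}\notin\Big\{\frac{4\pi^2}{3}(k^2+kl+l^2):\ k,l=1,2,\dots\Big\}.
\end{equation}
This is Rosier's condition \cite{Ro}. It holds whenever $\omega_2<4\pi^2\omega_1$. Finally, let $-\gamma<0$ be the largest real part of an eigenvalue of the linearization of \eqref{sys} with $\alpha=0$. Our main result (Theorem \ref{sharp}) is that, under \eqref{NC},
\begin{equation}\label{main}
\sup_{\alpha\text{ admissible}} r(\alpha)<\infty\qquad\text{and}\qquad r_*(\eps)\sim\frac{\gamma}{2\log(1/\eps)}\quad\text{as }\eps\to0 .
\end{equation}

This goes beyond \cite{CGSV} in three ways. First, the memory is more than a perturbation that stability survives. We construct arbitrarily small admissible kernels that remove every eigenvalue of the linearized problem, and we find the exact logarithmic decay of each small nonzero solution. If $\omega_0>0$, no smallness of the data is needed for this. Second, a modification of these kernels satisfies all of $\mathbf{(H)}$ and gives any prescribed exponential rate for small data. Third, we prove a matching lower bound for the energy, including the constant. The factor $2$ in \eqref{main} is due to the sign of the kernel (Remark \ref{sign}).

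Let us place these results among earlier ones. For the KdV equation, the feedback without memory goes back to Zhang \cite{Zh}. Baudouin, Cr\'epeau and Valein \cite{BCV} showed that exponential stability persists under a boundary delay. Arbitrary exponential rates with the same Neumann actuator were obtained by Cerpa and Cr\'epeau \cite{CC} for the linear equation and by Coron and L\"u \cite{CL} for small solutions of the nonlinear one; see \cite{Ng} for finite-time stabilization. These rapid feedbacks use the whole state. Marx and Cerpa \cite{MC} use a boundary measurement, with an observer and a Dirichlet actuator. The control in \eqref{sys} is much more constrained: it is linear and time-invariant, it sees one trace, and its kernel is small, positive, decreasing and convex. For the relation between the decay of a kernel and that of the energy in viscoelasticity, see \cite{CP,CDP}.

Several classical ideas enter the proofs. A feedback with an integrable kernel is a stable compensator. Writing the characteristic function as an exponential comes from the theory of such compensators, as does the interlacing obstruction behind Section \ref{secKS} \cite{YBL,St}. That theory clears one half-plane of eigenvalues and does not prescribe the sign of the kernel. We also use infinite convolutions of step functions \cite[Section 1.3]{Ho}, and a saddle point argument of the kind used for Dickman's function \cite{dB}.

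Section \ref{secP} contains preliminaries. The kernels are built in Section \ref{secC}, and the corresponding solutions are studied in Section \ref{secA}. Section \ref{secO} completes the proof of \eqref{main}. Section \ref{secKS} deals with the Kuramoto-Sivashinsky (KS) equation, and Section \ref{secD} with what remains open.

\section{Preliminaries}\label{secP}

We write $\hat f(\lambda)=\int e^{-\lambda t}f(t)\,dt$ and extend kernels by zero to $t<0$. The letters $c,C$ denote positive constants that may change from line to line. Set
\[
P(\varrho)=\omega_1\varrho^3-\omega_0\varrho^2+\omega_2\varrho,\qquad a=\frac{\omega_0}{3\omega_1},\qquad p=P(a).
\]
Then $P(a+\varrho)=\omega_1(\varrho^3+b\varrho)+p$.

\subsection{Well-posedness of the problem}

As in \cite{CGSV}, we use Dafermos' history framework \cite{Da}. The state is $\Theta=(y,\eta)\in\mathcal H=L^2(I)\times L_\beta$, where $L_\beta=L^2((0,\infty),\beta\,ds)$, so that $E=\frac12\|\Theta\|_{\mathcal H}^2$. Given $\Theta_0=(y_0,\eta_0)$, put $\zeta(t)=y_x(0,t)$. Define $Z(t)=\int_0^t\zeta$ for $t\ge0$ and $Z(t)=-\eta_0(-t)$ for $t<0$. Then $\eta(t,s)=Z(t)-Z(t-s)$, and the memory term in \eqref{sys} is understood as
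\begin{equation}\label{g}
\begin{aligned}
g(t)&=\int_0^\infty\beta(s)\eta(t,s)\,ds=\int_0^t\alpha(t-s)\zeta(s)\,ds+g_0(t),\\
g_0(t)&=\int_0^\infty\beta(t+s)\eta_0(s)\,ds.
\end{aligned}
\end{equation}
If $Z$ is not almost everywhere constant on $[-R,R]$, then
\begin{equation}\label{hist}
2E(t)\ge\beta(t+R)\min_{k\in\R}\int_{-R}^R|k-Z|^2=c\,\beta(t+R),\qquad t\ge R.
\end{equation}

Since \cite{CGSV} assumes (H3), we indicate why it is not needed for well-posedness. Let $\mathcal M=C([0,t_1];L^2(I))\cap L^2(0,t_1;H^1_0(I))$.

\begin{proposition}
Let $\alpha$ be admissible. Each $\Theta_0\in\mathcal H$ gives a unique global solution with $y\in\mathcal M$ and $\zeta\in L^2(0,t_1)$ for all $t_1$, and
\begin{equation}\label{energy}
E'\le-\omega_0\|y_x\|^2+\frac12\Big(1-\frac{\alpha_0}{\alpha_*}\Big)\int_0^\infty\beta'\eta^2\,ds\le0.
\end{equation}
If $S(t)$ denotes the linear semigroup obtained for $\omega_3=0$, then
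\begin{equation}\label{quad}
\|\Theta(t)-S(t)\Theta_0\|_{\mathcal H}\le C_t\|\Theta_0\|_{\mathcal H}^2\qquad\text{for }\|\Theta_0\|_{\mathcal H}\le1.
\end{equation}
\end{proposition}

\begin{proof}
Consider $y_t+P(\partial_x)y=f$ with the Dirichlet conditions and $y_x(1,\cdot)=\omega_4\zeta+g$, where $f$ and $g$ are given. The usual linear theory, based on the multipliers $y$ and $xy$ (see \cite{Ro} and \cite[Section 3]{CGSV}), gives for $t_1\le1$
\[
\|y\|_{\mathcal M}+\|\zeta\|_{L^2}\le C\big(\|y_0\|+\|f\|_{L^1L^2}+\|g\|_{L^2}\big).
\]
Convolution with $\alpha$ has norm at most $t_1\alpha(0)$ on $L^2(0,t_1)$. Moreover, $|g_0|^2\le\alpha(0)\|\eta_0\|_{L_\beta}^2$ and $\|yv_x\|_{L^1L^2}\le Ct_1^{1/4}\|y\|_{\mathcal M}\|v\|_{\mathcal M}$. The contraction principle thus gives a unique solution, with $\|y\|_{\mathcal M}\le C\|\Theta_0\|_{\mathcal H}$, on an interval depending only on a bound for $\|\Theta_0\|_{\mathcal H}$.

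Now integrate $(\partial_t+\partial_s)(\beta\eta^2)=\beta'\eta^2+2\zeta\beta\eta$ along characteristics. This requires only that $\beta'$ has one sign. As in \cite{CGSV}, we obtain
\[
E'=-\omega_0\|y_x\|^2-\frac{\omega_1}2(1-\omega_4^2)\zeta^2+(1+\omega_1\omega_4)\zeta g+\frac{\omega_1}2g^2+\frac12\int_0^\infty\beta'\eta^2\,ds.
\]
The three middle terms add up to at most $g^2/(2\alpha_*)$. By (H2) and the Cauchy-Schwarz inequality,
\begin{equation}\label{CS}
\Big(\int_0^\infty\beta\eta\,ds\Big)^2\le-\alpha_0\int_0^\infty\beta'\eta^2\,ds.
\end{equation}
This proves \eqref{energy} and global existence. Finally, $\Theta(t)-S(t)\Theta_0$ solves the linear problem with zero data and source $-\omega_3yy_x$, which gives \eqref{quad}.
\end{proof}

\subsection{The linearized system associated to (\ref{sys})}

Assume \eqref{NC}, and consider $y_t+P(\partial_x)y=0$ with $y(0,t)=y(1,t)=0$ and $y_x(1,\cdot)\in L^2_{\rm loc}$. There is $t_0>0$ such that
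\begin{equation}\label{obs}
\|y(t)\|^2\le C\int_t^{t+t_0}\big(|y_x(0,s)|^2+|y_x(1,s)|^2\big)\,ds.
\end{equation}
Moreover, every $y_0\in L^2(I)$ can be reached from $0$ in time $t_0$, with both Neumann traces of $L^2$ norm at most $C\|y_0\|$.

Indeed, the substitution $y=e^{ax-pt}v$ leads to $v_t+\omega_1(v_{xxx}+bv_x)=0$. For $b>0$ the two assertions are Rosier's observability and controllability results \cite{Ro} on an interval of length $\sqrt b$. For $b\le0$ and $v_x(1,\cdot)=0$, the multipliers $v$ and $xv$ give
\[
\|v(0)\|^2-\|v(t_0)\|^2=\omega_1\int_0^{t_0}v_x(0,s)^2\,ds,\qquad 3\pi^2\omega_1t_0\|v(t_0)\|^2\le\|v(0)\|^2.
\]
Observability follows for large $t_0$, and controllability follows by duality. A nonzero $v_x(1,\cdot)$ in \eqref{obs} is handled by linearity.

Let $\phi=\phi(x,z)$ solve $\phi'''+b\phi'+z\phi=0$ with $\phi(0)=\phi'(0)=0$ and $\phi''(0)=1$. Put $F(z)=\phi(1,z)$. With $z=(\lambda+p)/\omega_1$, define
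\[
N(\lambda)=F(z),\qquad D(\lambda)=e^aF(-z)+\omega_4F(z),\qquad M=D/N.
\]

\begin{lemma}\label{char}
Assume \eqref{NC}.
\begin{itemize}
\item[(i)] The solutions of $\lambda y+P(\partial_x)y=0$, $y(0)=y(1)=0$, are the multiples of a function $y_\lambda\ne0$ with $y_\lambda'(0)=-N(\lambda)$ and $y_\lambda'(1)-\omega_4y_\lambda'(0)=D(\lambda)$.
\item[(ii)] $N$ and $D$ are real entire functions bounded by $Ce^{C|\lambda|^{1/3}}$. In each vertical strip they have finitely many zeros and $M$ is bounded near infinity. As $\lambda\to+\infty$ on the real axis, $\log D\sim(\lambda/\omega_1)^{1/3}$ and $1/M\to0$.
\item[(iii)] On $\Re\lambda\le-p$, the function $M$ is analytic and bounded, $N\neq0$, and $\log|N|=O(1+|\lambda|^{1/3})$.
\item[(iv)] The number $-\gamma=\max\{\Re\lambda:D(\lambda)=0\}$ exists, and $\gamma>\max(p,0)$. If $\max(p,0)<d<\gamma$, then $M(-d)>0$, and for some $c_0>0$ the function $1/M$ is analytic and bounded on $\Re\lambda\ge-d-c_0(1+|\Im\lambda|^{3/5})$.
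\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{obs} applied to $e^{\lambda t+ax}\phi$, the numbers $\phi(1)$ and $\phi'(1)$ never vanish together. The solutions of the equation for $\phi$ that vanish at $0$ are spanned by $\phi$ and $\phi'$. So we may take $y_\lambda=e^{ax}(\phi'(1)\phi-\phi(1)\phi')$. Differentiation shows that $\phi'^2-\phi\phi''$ solves the Cauchy problem defining $\phi(\cdot,-z)$. Hence $y_\lambda'(1)=e^aF(-z)$, which proves (i).

For large $z$ we have $F(-z)=\sum e^{\varrho}/(3\varrho^2+b)$, summed over the roots of $\varrho^3+b\varrho=z$. This gives the growth bound, the estimate $F(z)=O(e^{z^{1/3}/2})$ as $z\to+\infty$, and
\begin{equation}\label{asy}
F(-z)=\tfrac13z^{-2/3}e^{z^{1/3}}(1+o(1)),\qquad z\to\infty,\quad|\arg z|\le 3\pi/4.
\end{equation}
Compare \eqref{asy} at $z$ and at $-\bar z$. Since $3/5<2/3$,
\begin{equation}\label{one}
|F(-z)/F(z)|\to1\qquad\text{as }z\to\infty\text{ with }|\Re z|\le C|z|^{3/5}.
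\end{equation}
As $e^a>|\omega_4|$, assertion (ii) follows.

If $F(z)=0$, multiplying the equation by $\bar\phi$ gives $2\Re z\,\|\phi\|^2=|\phi'(1)|^2>0$. So the zeros $z_k$ of $F$ lie in $\Re z>0$. Hadamard's factorization $F(z)=F(0)\prod(1-z/z_k)$ then yields $|F(z)|\le|F(-z)|\ne0$ for $\Re z\ge0$. Together with \eqref{asy}, this proves (iii). It also shows that $D\ne0$ and $|M|\ge e^a-|\omega_4|$ on $\Re\lambda\ge-p$.

The function $D$ has order $1/3$, so it has zeros. Thus $\gamma$ exists and $\gamma>p$. If $\omega_0=0$, then $p=0$. If $\omega_0>0$, multiplying the eigenvalue equation by $\bar y_\lambda$ gives $\gamma>0$. Next, $M(-p)=e^a+\omega_4>0$, and $M$ has no zero or pole in $(-\gamma,-p]$, so $M(-d)>0$. The last assertion follows from \eqref{one}, by taking $c_0$ small enough to avoid finitely many zeros of $D$.
\end{proof}

By (i), the zeros of $D$ are the eigenvalues without memory. The characteristic function with memory is
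\[
\Delta=D+\hat\alpha N=N(M+\hat\alpha).
\]

\section{Construction of the memory kernels}\label{secC}

\begin{theorem}\label{kernel}
Assume \eqref{NC}. Fix constants $d,\xi,\vartheta$ with $\max(p,0)<d<\gamma$, $0<\xi<d$ and $0<\vartheta<1/2$. For every sufficiently large $T$ there is a smooth kernel $\alpha$ with the following properties, where $C$ does not depend on $T$.
\begin{itemize}
\item[(i)] $\alpha$ is admissible with the constant $\xi$, and $\int_0^\infty\alpha\le Ce^{-(d-\xi)\vartheta T}$.
\item[(ii)] $-\alpha'(t)/\alpha(t)\sim-\beta'(t)/\beta(t)\sim T^{-1}\log t$ as $t\to\infty$.
\item[(iii)] The entire function $\Delta$ has no zeros, and $|M+\hat\alpha|^{-1}\le\exp(Ce^{T\mu})$ on $\Re\lambda\ge-\mu$ for every $\mu\ge0$.
\end{itemize}
\end{theorem}

In this section, all constants and all $O$ and $o$ terms are uniform for large $T$. We use the variables
\[
u=t/T,\qquad w=\sigma+i\tau,\qquad\lambda=-d-w/T,
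\]
and write $\tilde f(w)=\int e^{wu}f(u)\,du$. Functions of $\lambda$ are also regarded as functions of $w$. Put $m=M(-d)>0$ and fix $\theta\in(\vartheta,1/2)$.

\subsection{Two bump functions}

Let $\ell_k$, $k\geq1$, be proportional to $k^{-2}$, with $\sum\ell_k=1-\theta$. Let $\psi$ be the density of $1-\sum\ell_kU_k$, where the $U_k$ are independent and uniform on $[0,1]$. Then
\[
\tilde\psi(w)=e^w\Pi(w)=e^{\theta w}\Pi(-w),\qquad\Pi(w)=\prod_{k\ge1}\frac{1-e^{-\ell_kw}}{\ell_kw}.
\]

\begin{lemma}\label{bump}
We have
\begin{align}
|\Pi(w)|&\le Ce^{-c|w|^{1/2}}&&\text{for }\sigma\ge0,\label{P1}\\
|\Pi(w)|&\ge e^{-C|w|^{1/2}\log(2+|w|)}&&\text{for }\sigma\ge1,\label{P2}\\
|\Pi(w)|&\le\Pi(\sigma)e^{-c\tau^2|w|^{-3/2}}&&\text{for large }\sigma.\label{P3}
\end{align}
\end{lemma}

\begin{proof}
For large $|w|$, the number of $k$ with $\ell_k|w|\ge6$ is comparable to $|w|^{1/2}$. When $\sigma\ge0$, these factors have modulus at most $1/3$ and the others at most $1$. This gives \eqref{P1}.

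Let $\sigma\ge1$. The factors with $\ell_k|w|\le1$ have modulus at least $e^{-C\ell_k|w|}$, so their product is at least $e^{-C|w|^{1/2}}$ in modulus. The other $O(|w|^{1/2})$ factors have modulus at least $(1-e^{-\ell_k})/(\ell_k|w|)\ge1/(2|w|)$. This gives \eqref{P2}.

Finally, write $\ell_kw/2=X+iY$. The $k$-th factor of $|\Pi(w)/\Pi(\sigma)|^2$ equals
\[
\frac{\sigma^2+\tau^2J}{\sigma^2+\tau^2},\qquad J=\Big(\frac{\sin Y}{Y}\cdot\frac{X}{\sinh X}\Big)^2\le1.
\]
If $\ell_k|w|\ge6$, then $X\ge2$ or $|Y|\ge2$. In that case $J\le1/2$, and the factor is at most $1-\tau^2/(2|w|^2)$. This gives \eqref{P3}.
\end{proof}

By \eqref{P1}, $\psi$ is smooth. It is log-concave with support $[\theta,1]$, hence positive on $(\theta,1)$. Because $\theta<1/2$, the intervals $(k\theta,k)$ cover $(\theta,\infty)$. Therefore
\begin{equation}\label{Psi}
\Psi:=\sum_{k\ge1}\frac{\psi^{*k}}{k!}\quad\text{is positive on }(\theta,\infty)\text{ and zero elsewhere.}
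\end{equation}

Define $\chi$ in the same way as $\psi$, with lengths proportional to $k^{-3/2}$ and of sum $1-\vartheta$. It is smooth, supported in $[\vartheta,1]$ and positive on $(\vartheta,1)$. The proof of \eqref{P1} gives $|\tilde\chi(w)|\le Ce^{\sigma-c|w|^{2/3}}$ for $\sigma\ge0$.

We also need the entire function $W(w)=\tilde\psi(w)N(\lambda)/N(-d)$. By Lemmas \ref{char} and \ref{bump},
\begin{align}
|W(w)|&\le Ce^{\max(\sigma,\theta\sigma)-c|w|^{1/2}}&&\text{for all }w,\label{W1}\\
\log|W(w)|&=\sigma+O\big(|w|^{1/2}\log(2+|w|)\big)&&\text{for }\sigma\ge1.\label{W2}
\end{align}

\subsection{Proof of Theorem \ref{kernel}}

We start from a small kernel $\alpha_1$ and multiply its characteristic function by $e^{W(1+K)}$. The Cauchy integral $K$ will remove the zeros, while the dominant factor $e^W$ will give the kernel its sign.

\smallskip
\noindent{\bf Step 1: a preliminary kernel.} Let
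\[
\alpha_1(t)=T^{-2}\int_t^\infty\frac{e^{\xi(s-t)}-1}{\xi}\,e^{-ds}\chi(s/T)\,ds,\qquad t\ge0.
\]
This function is non-negative, vanishes for $t\ge T$, and satisfies
\begin{equation}\label{seed}
\alpha_1''+\xi\alpha_1'=T^{-2}e^{-dt}\chi(t/T),\qquad\alpha_1(0)+|\alpha_1'(0)|\le CT^{-1}e^{-(d-\xi)\vartheta T}.
\end{equation}
Hence $\lambda(\lambda+\xi)\hat\alpha_1=T^{-1}\tilde\chi(w)+(\lambda+\xi)\alpha_1(0)+\alpha_1'(0)$. Introduce
\[
\Gamma=\{\sigma=3+(1+\tau^2)^{3/10}\},\qquad\Omega=\{\sigma<5+(1+\tau^2)^{3/10}\}.
\]
The points within distance $1$ of $\Gamma$ lie in $\Omega\cap\{\sigma\ge3\}$. The formula for $\hat\alpha_1$ shows that $|\hat\alpha_1|\le Ce^\sigma/T$ for $\sigma\ge0$, and that $|\hat\alpha_1|\le C/T$ on $\Omega\cap\{\sigma\ge0\}$. The latter bound extends to $\sigma\le0$ because $\alpha_1\ge0$.

Put $M_1=M+\hat\alpha_1$. For large $T$, the set $\Omega$ is mapped into the region of Lemma \ref{char}(iv). Thus $1/M$ and $1/M_1$ are bounded on $\Omega$. By Lemma \ref{char}(iii) and Cauchy's estimate, $dM/d\lambda$ is bounded for $\sigma\ge0$. Consequently, on $\Omega\cap\{\sigma\ge0\}$ we can write
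\begin{equation}\label{f}
M_1=me^f,\qquad f=\log(M/m)+\log(1+\hat\alpha_1/M)=O\big((1+|w|)/T\big),
\end{equation}
where $f$ is analytic and is real on the real axis.

\smallskip
\noindent{\bf Step 2: removal of the zeros.} Orient $\Gamma$ upwards and define, for $w\notin\Gamma$,
\[
K(w)=\frac1{2\pi i}\int_\Gamma\frac{f(q)}{W(q)}\,\frac{dq}{w-q},\qquad V=W(1+K).
\]
By \eqref{W2} and \eqref{f}, the function $f/W$ is analytic and $O(T^{-1}e^{-c|q|^{3/5}})$ within distance $1$ of $\Gamma$. Moving the contour locally away from $w$, we get $|K|\le C/T\le1/2$ everywhere off $\Gamma$. By the residue theorem, the boundary value of $V$ from the right exceeds that from the left by $f$. Therefore
\[
G=\begin{cases}M_1e^V&\text{to the left of }\Gamma,\\ me^V&\text{to the right of }\Gamma\end{cases}
\]
continues analytically across $\Gamma$.

To the left of $\Gamma$, we have $G-M_1=M_1V\cdot(e^V-1)/V$, and
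\[
M_1V=(D+\hat\alpha_1N)\,\tilde\psi\,(1+K)/N(-d)
\]
has no poles. So $G-M_1$ is entire. It is real on the real axis, it decreases rapidly in vertical strips, and it is $O(e^{\theta\sigma-c|w|^{1/2}})$ for $\sigma\le0$. The function
\begin{equation}\label{A}
A(u)=\frac1{2\pi}\int_\R e^{-uw}(G-M_1)(w)\,d\tau
\end{equation}
is thus real, smooth and independent of $\sigma$, and $\tilde A=G-M_1$. Letting $\sigma\to-\infty$ shows that $A=0$ on $(-\infty,\theta]$. We define
\[
\alpha(t)=\alpha_1(t)+T^{-1}e^{-dt}A(t/T).
\]

Then $M+\hat\alpha=G$. The function $\Delta=NG$ equals $D(1+\hat\alpha_1/M)e^V$ to the left of $\Gamma$ and $mNe^V$ to the right, so it has no zeros. Moreover, $|1/G|\le Ce^{|V|}$, and \eqref{W1} gives $|V|\le Ce^{T\mu}$ for $\Re\lambda\ge-\mu$. This proves (iii).

\smallskip
\noindent{\bf Step 3: large values of $t/T$.} Let $\sigma$ be large and put $v=V(\sigma)>0$. The disc of centre $\sigma$ and radius $\sigma/2$ lies to the right of $\Gamma$. On this disc, $\log V(w)-w$ is analytic, and its real part is $O(\sigma^{1/2}\log\sigma)$ by \eqref{W2}. Its first three derivatives are therefore $o(1)$ within distance $1$ of the centre. Thus, as $\sigma\to\infty$,
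\begin{equation}\label{der}
\log v\sim\sigma,\qquad V'(\sigma)\sim V''(\sigma)\sim v,\qquad V'''(\sigma+i\tau)=O(v)\quad(|\tau|\le1).
\end{equation}

Next, consider $H=\log|N(\lambda)/N(-d)|+\log|1+K|$. It is $O(|w|^{1/3})$ on $\Re w\ge1$, even in $\tau$, and harmonic in the disc. It follows that
\[
H(\sigma+i\tau)-H(\sigma)=O(\tau^2|w|^{-5/3}).
\]
For $|\tau|\le\sigma/4$ this is the interior estimate for second derivatives, and otherwise it is immediate. Since $|V|=|\tilde\psi|e^H$ and $5/3>3/2$, inequality \eqref{P3} gives $|V(w)|\le v\exp(-c\tau^2|w|^{-3/2})$. The quantity $\tau^2|w|^{-3/2}$ increases with $|\tau|$, so
\begin{equation}\label{ridge}
|V(\sigma+i\tau)|\le v-cv^{1/5}\sigma^{-3/2}\le v-v^{1/6}\qquad\text{for }|\tau|\ge v^{-2/5}.
\end{equation}

For large $u$, choose $\sigma$ with $V'(\sigma)=u$. By \eqref{der} this is possible, and $\sigma\sim\log u$. Let $j\le2$, and write $A^{(j)}(u)$ as the integral \eqref{A} on this line, with the extra factor $(-w)^j$.
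\begin{itemize}
\item For $|\tau|\ge\sigma^3$, the point $w$ is to the left of $\Gamma$ and $G-M_1=O(e^{-c|\tau|^{1/2}})$ by \eqref{W1}. The contribution is $O(e^{-u\sigma})$.
\item For $|\tau|\le\sigma^3$, the term $M_1$ contributes $O(\sigma^9e^{\sigma-u\sigma})$.
\item For $v^{-2/5}\le|\tau|\le\sigma^3$, we use $|G|\le Ce^{|V|}$ and \eqref{ridge}. The term $G$ contributes $O(\sigma^9e^{v-v^{1/6}-u\sigma})$.
\item For $|\tau|\le v^{-2/5}$, we have $G=me^V$ and
\[
V(w)-uw=v-u\sigma-\tfrac12V''(\sigma)\tau^2+O(v^{-1/5}).
\]
\end{itemize}
The last range dominates, and we obtain
\[
A^{(j)}(u)=(-\sigma)^j\,\frac{m\,e^{v-u\sigma}}{\sqrt{2\pi v}}\,(1+o(1)),\qquad j=0,1,2.
\]
Recall that $\alpha_1=0$ for $u\ge1$. Hence $\alpha(t)>0$ for large $u$, and
\[
\alpha^{(j)}(t)=(-1)^j(d+\sigma/T)^j\,\alpha(t)\,(1+o(1))\qquad\text{as }u\to\infty,
\]
uniformly in $T$. This proves (ii). As $\xi<d$, it also gives a number $U$, independent of $T$, such that $\alpha'<0$ and $\alpha''+\xi\alpha'>0$ for $u\ge U$.

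\smallskip
\noindent{\bf Step 4: bounded values of $t/T$.} On the line $\sigma=0$ we have
\[
M_1=m+O\Big(\frac{1+|w|}T\Big),\qquad\frac{N(\lambda)}{N(-d)}=1+O\Big(\frac{e^{C|w|^{1/3}}}T\Big),\qquad K=O\Big(\frac1T\Big).
\]
With \eqref{P1}, this gives $G-M_1=m(e^{\tilde\psi}-1)+O(T^{-1}e^{-c|\tau|^{1/2}})$ on that line. So $A-m\Psi$ and its first three derivatives are $O(1/T)$ on $\R$. By \eqref{seed},
\begin{align*}
Te^{dt}(\alpha''+\xi\alpha')&=T^{-1}\chi+d(d-\xi)A-(2d-\xi)T^{-1}A'+T^{-2}A''\\
&=T^{-1}\chi(u)+d(d-\xi)m\Psi(u)+R(u),
\end{align*}
where $R=0$ for $u\le\theta$ and $|R'|\le C_1/T$.

Since $\chi(\theta)>0$, there is $\delta>0$, independent of $T$, such that $\chi\ge C_1\delta$ on $[\theta,\theta+\delta]$. The right side is therefore non-negative for $u\le\theta+\delta$. On $[\theta+\delta,U]$ it is positive for large $T$, by \eqref{Psi}. Together with Step 3, this shows that $\beta'\le-\xi\beta$ on $[0,\infty)$.

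The function $e^{\xi t}\beta$ is non-increasing and eventually positive, so $\beta>0$ everywhere. Also $\alpha\to0$, so $0<\alpha\le\beta/\xi$ and
\[
\int_0^\infty\alpha\le\alpha_0=\alpha(0)/\xi=\alpha_1(0)/\xi.
\]
By \eqref{seed}, assertion (i) holds for large $T$. \qed

\section{Asymptotic behavior of the solutions to the KdVB equation}\label{secA}

\begin{theorem}\label{decay}
Assume \eqref{NC}, and let $\alpha$ and $T$ be as in Theorem \ref{kernel}. Then $r(\alpha)=1/T$. Moreover,
\begin{equation}\label{exact}
\lim_{t\to\infty}\frac{\log E(t)}{t\log t}=-\frac1T
\end{equation}
for every $\Theta_0\ne0$ if $\omega_0>0$, and for every sufficiently small $\Theta_0\ne0$ if $\omega_0=0$.
\end{theorem}

\begin{proof}
Constants may now depend on $\alpha$.

\smallskip
\noindent{\bf Step 1: the linear problem.} Put $B(t)=\sup_{s\ge0}\beta(t+s)/\beta(s)$ and fix $T'>T$. Integrating Theorem \ref{kernel}(ii) over $[s,s+t]$ gives $B(t)\le Ce^{-t\log t/T'}$. Let $\Theta(t)=S(t)\Theta_0$ with $\|\Theta_0\|_{\mathcal H}=1$. The functions $\alpha$, $\beta$ and $|g_0|$ are bounded by $CB$.

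Extend $y$ to $[-t_0,0]$ by a controlled trajectory from $0$ to $y_0$, and by zero to earlier times. Let $\zeta^\sharp=y_x(0,\cdot)$ and $g^\sharp=y_x(1,\cdot)-\omega_4\zeta^\sharp$ for this extension. For large $\Re\lambda$, its Laplace transform is a multiple of $y_\lambda$, so $\widehat{g^\sharp}=-M\widehat{\zeta^\sharp}$. Hence
\[
\widehat{\zeta^\sharp}=\frac{\hat\rho}{M+\hat\alpha},\qquad\text{where }\rho=\alpha*\zeta^\sharp-g^\sharp.
\]
The function $\rho$ vanishes before $-t_0$ and is bounded in $L^2(-t_0,0)$. For $t>0$, \eqref{g} gives
\[
\rho(t)=\int_{-t_0}^0\alpha(t-s)\zeta^\sharp(s)\,ds-g_0(t)=O(B(t)).
\]

Let $\mu\ge1$. The $L^1$ and $L^2$ norms of $e^{\mu t}B$ on $(0,\infty)$ are at most $\exp(Ce^{T'\mu})$. By Theorem \ref{kernel}(iii), the Paley-Wiener theorem and \eqref{g},
\[
\|e^{\mu t}\zeta\|_{L^2(0,\infty)}+\|e^{\mu t}g\|_{L^2(0,\infty)}\le\exp(Ce^{T'\mu}).
\]
We estimate $y(t)$ by \eqref{obs}. For the history,
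\begin{align*}
\|\eta(t)\|_{L_\beta}^2&\le2\int_0^\infty\beta(s)\Big(\int_{\max(t-s,0)}^\infty|\zeta|\Big)^2ds+2B(t)\\
&\le2e^{-\mu t}\hat\beta(-\mu)\,\|e^{\mu\,\cdot}\zeta\|_{L^2(0,\infty)}^2+2B(t).
\end{align*}
Altogether,
\begin{equation}\label{S}
\|S(t)\|^2\le e^{-\mu t}\exp(Ce^{T'\mu})+2B(t).
\end{equation}
For large $t$ take $\mu=(\log t)/T'$. This gives $\|S(t)\|^2\le\exp(-t\log t/T'+Ct)$. Since $T'>T$ is arbitrary, $\|S(n)\|=O((n!)^{-\kappa'})$ for every $\kappa'<1/(2T)$.

\smallskip
\noindent{\bf Step 2: the nonlinear problem.} Let $x_n=\|\Theta(n)\|_{\mathcal H}$, with $x_0\le1$. By \eqref{energy} and \eqref{quad},
\[
x_n\le\|S(n)\|x_0+C\sum_{j<n}\|S(n-1-j)\|x_j^2.
\]
Suppose that a positive sequence $(e_n)$ satisfies
\begin{equation}\label{conv}
\|S(n)\|+\sum_{j<n}\|S(n-1-j)\|e_j^2\le C_2e_n.
\end{equation}
Then induction gives $x_n\le2C_2x_0e_n$ for small $x_0$.

Take $e_n=(n!)^{-\kappa}$ with $0<\kappa<1/(2T)$, and choose $\kappa<\kappa'<\min(2\kappa,1/(2T))$. Since $j!\,(n-1-j)!\ge2^{-n}(n-1)!$, the sum in \eqref{conv} is at most $Cn2^{\kappa'n}((n-1)!)^{-\kappa'}=O(e_n)$. As $E$ is non-increasing, \eqref{rate} holds for every $r<1/T$.

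If $\omega_0>0$, then \eqref{energy}, Poincar\'e's inequality and $\beta'\le-\xi\beta$ give $E'\le-cE$. Every solution therefore becomes small, and the upper bound in \eqref{exact} holds for all data.

\smallskip
\noindent{\bf Step 3: the lower bound.} By Theorem \ref{kernel}(ii), $\log\beta(t)\sim-t\log t/T$. If $Z$ is not almost everywhere constant, \eqref{hist} completes the proof of \eqref{exact}.

Otherwise $\eta=0$ and both Neumann traces vanish. Then $v=e^{-ax}y$ satisfies
\[
\frac12\frac{d}{dt}\|v\|^2+p\|v\|^2=-\frac{2a\omega_3}{3}\int_0^1yv^2\,dx.
\]
By \eqref{energy}, $a\int_0^t\|y\|_{L^\infty}\le C\sqrt t$. Hence $\|v(t)\|\ge ce^{-Ct}\|v(0)\|$. This contradicts Step 2 unless $\Theta_0=0$. Finally, \eqref{exact} implies $r(\alpha)\le1/T$.
\end{proof}

\begin{corollary}\label{rapid}
Assume \eqref{NC}. For all $\eps,\mu>0$ there is a kernel satisfying the full hypothesis $\mathbf{(H)}$, of integral at most $\eps$, such that $E(t)\le Ce^{-\mu t}E(0)$ for all sufficiently small data.
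\end{corollary}

\begin{proof}
Take $\alpha$ from Theorem \ref{kernel} with integral less than $\eps$. We may assume $\mu\ge\max(1,\xi)$. For small $\delta>0$, the kernel $\alpha+\delta e^{-2\mu t}$ is admissible and has integral at most $\eps$. Since $\alpha'$ and $\alpha''$ are $O(e^{-2\mu t})$, it satisfies (H3), and its function $B$ is $O(e^{-2\mu t})$.

By Theorem \ref{kernel}(iii), the reciprocal of $M+\hat\alpha+\delta/(\lambda+2\mu)$ is bounded on $\Re\lambda\ge-\mu$ if $\delta$ is small. The proof of \eqref{S}, for this single value of $\mu$, gives $\|S(t)\|^2\le Ce^{-\mu t}$. Then \eqref{conv} holds with $e_n=e^{-\mu n/2}$.
\end{proof}

\section{Optimality of the decay rate}\label{secO}

\begin{theorem}\label{sharp}
If \eqref{NC} holds, then $r(\alpha)$ is bounded on the set of admissible kernels, and
\[
\lim_{\eps\to0}r_*(\eps)\log\frac1\eps=\frac\gamma2.
\]
If \eqref{NC} fails, then $r(\alpha)=0$ for every admissible kernel.
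\end{theorem}

\begin{proof}
Let $\alpha$ be admissible with $r(\alpha)>1/T$. Applying \eqref{rate} and \eqref{quad} to data tending to zero, we get
\begin{equation}\label{lin}
\|S(t)\|^2\le Ce^{-rt\log t}\qquad\text{for some }r>1/T.
\end{equation}
If \eqref{NC} fails, \cite[Lemma 3.5]{Ro} provides $z$ with $\phi(1,z)=\phi'(1,z)=0$. Then $e^{\lambda t+ax}\phi$, with zero history, solves the complexified linear problem and contradicts \eqref{lin}. From now on we assume \eqref{NC}.

\smallskip
\noindent{\bf Step 1: the logarithm of $\Delta$.} By \eqref{lin} and \eqref{hist}, both $\beta$ and $\alpha$ are $O(e^{-t\log t/T})$. So $\Delta$ is entire and $|\Delta(\lambda)|\le\exp(Ce^{T|\lambda|})$. If $\Delta(\lambda)=0$, then $e^{\lambda t}y_\lambda$, with its own past as history, is a solution in the complexification of $\mathcal H$. This again contradicts \eqref{lin}.

Therefore $\Delta=e^Q$ with $Q$ entire. We take $Q$ real on the real axis, which is possible because $\Delta>0$ near $+\infty$. The Borel-Carath\'eodory inequality, with radii $R$ and $R+1$, shows that $Q$ has exponential type at most $T$.

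In the rest of the proof, constants are independent of $\alpha$ and $T$. Taking $\eta(s)=s$ in \eqref{CS} gives $\int\alpha\le2\alpha_0<2\alpha_*$. By Lemma \ref{char}(ii), $\Re Q\le C(1+|\lambda|^{1/3})$ on $\Re\lambda\ge0$, and there is $\lambda_*>0$ such that
\begin{equation}\label{real}
|Q(\lambda)-\log D(\lambda)|\le1\qquad\text{for real }\lambda\ge\lambda_*.
\end{equation}
For a suitable $C$, the function $C(1+\lambda)^{1/3}-Q$ has positive real part in the right half-plane and is bounded at $\lambda_*$. Carath\'eodory's inequality for such functions gives $|Q|\le C|\lambda|^2$ on $\Re\lambda\ge1$. The Phragm\'en-Lindel\"of theorem, applied to $Q/(\lambda-2)^2$ on $\Re\lambda\le1$, now yields
\begin{equation}\label{Q}
|Q(\lambda)|\le C(1+|\lambda|)^2e^{T\max(1-\Re\lambda,0)},\qquad\lambda\in\mathbb C.
\end{equation}

If $r(\alpha)$ were unbounded, we could let $T\to0$ along a sequence of kernels. By \eqref{Q}, a subsequence of the functions $Q$ would converge locally uniformly to a polynomial. By \eqref{real}, this polynomial would be asymptotic to $(\lambda/\omega_1)^{1/3}$ at $+\infty$, which is impossible. Hence $r(\alpha)$ is bounded.

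\smallskip
\noindent{\bf Step 2: a universal approximation of the kernel after time $T$.} Suppose that $\int\alpha\le\eps$, with $\eps$ small. On $\Re\lambda>-\gamma$ put $h=Q-\log D$, with the logarithm real on the real axis. Then $e^h=1+\hat\alpha/M$. On $\Re\lambda\ge0$ we have $|\hat\alpha/M|\le C\eps$, so $h$ is the principal logarithm there, and
\begin{equation}\label{second}
|Mh-\hat\alpha|\le|\hat\alpha|^2/|M|\le C\eps^2\qquad\text{for }\Re\lambda\ge0.
\end{equation}

At a real zero of $N$ we have $h=0$, so $Mh=\hat\alpha h/(e^h-1)$ is regular there. Thus $Mh$ can have poles only at the finitely many non-real zeros $\nu$ of $N$ with $-\gamma<\Re\nu<0$. Fix a non-negative $\varphi\in C_c^\infty(0,\infty)$, $\varphi\neq0$, such that $\Phi(\lambda)=\int\varphi(s)e^{\lambda s}ds$ vanishes at these zeros, with their multiplicities. To obtain it, convolve any such bump with the positive measures
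\[
\delta_0+e^{-\pi\Re\nu/|\Im\nu|}\,\delta_{\pi/|\Im\nu|}.
\]
This choice does not depend on $\alpha$.

The function $Mh\Phi$ is analytic on $\Re\lambda>-\gamma$. It decreases rapidly in vertical strips, because $Q$ and $\log D$ grow at most polynomially there, by \eqref{Q}, \eqref{asy} and \eqref{one}. Define the real function
\[
k(t)=\frac1{2\pi i}\int_{\Re\lambda=0}Mh\Phi\,e^{\lambda t}\,d\lambda.
\]
By \eqref{second}, $k(t)=\int\alpha(t+s)\varphi(s)\,ds+O(\eps^2)$. Since $\alpha\ge0$,
\begin{equation}\label{pos}
k(t)\ge-C\eps^2\qquad\text{for all }t\in\R.
\end{equation}

Move the line of integration to $\Re\lambda=-d$, for a fixed $d\in(\max(p,0),\gamma)$, and split $h=Q-\log D$. For $t\ge T$ the part containing $Q$ vanishes. Indeed, to the left of this line $M$ is bounded and $\Phi=O(|\lambda|^{-4})$, so \eqref{Q} allows us to send the line to $-\infty$. Hence
\begin{equation}\label{k0}
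k(t)=k_0(t):=-\frac1{2\pi i}\int_{\Re\lambda=-d}M\Phi\log D\;e^{\lambda t}\,d\lambda\qquad\text{for }t\ge T.
\end{equation}
The function $k_0$ does not depend on the kernel.

\smallskip
\noindent{\bf Step 3: the obstruction.} Let $\lambda_j$ be the finitely many distinct zeros of $D$ on $\Re\lambda=-\gamma$, and let $n_j$ be their multiplicities. Choose $\delta>0$ so that $D$ has no other zero in $\Re\lambda\ge-\gamma-\delta$. Move the contour in \eqref{k0} to $\Re\lambda=-\gamma-\delta$, with horizontal cuts running to the left from the $\lambda_j$. The jump of $\log D$ across the $j$-th cut is $2\pi in_j$, so
\[
k_0(t)=\sum_jn_j\int_0^\delta(M\Phi)(\lambda_j-s)\,e^{(\lambda_j-s)t}\,ds+O(e^{-(\gamma+\delta)t}).
\]
The function $M\Phi$ vanishes at each $\lambda_j$. Let $l\ge1$ be the smallest of these orders of vanishing. Taylor expansion gives
\begin{equation}\label{tail}
k_0(t)=t^{-l-1}e^{-\gamma t}\big(q(t)+O(1/t)\big),
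\end{equation}
where $q(t)=\sum_jc_je^{it\Im\lambda_j}$ is real and not identically zero.

We claim that there is $T_1$, independent of $\alpha$, such that
\begin{equation}\label{key}
\eps^2\ge c\,T^{-l-1}e^{-\gamma T}\qquad\text{if }T\ge T_1.
\end{equation}

{\it Case 1: $q$ takes a negative value.} Since $q$ is almost periodic, every interval of some fixed length contains a point where $q\le-c$. Take such a point in the interval starting at $T$. Then \eqref{pos}, \eqref{k0} and \eqref{tail} give \eqref{key}.

{\it Case 2: $q\ge0$.} Then $q$ has positive mean, so $-\gamma$ is one of the $\lambda_j$. For $0<\mu<\gamma$, Fourier inversion gives
\[
\int_\R k(t)e^{\mu t}\,dt=(Mh\Phi)(-\mu).
\]
As $\mu\uparrow\gamma$, the right side tends to $0$, because $M(-\gamma)=0$ and $h$ has only a logarithmic singularity. Dominated convergence applies on the left, since $k$ is bounded and $l\ge1$ in \eqref{tail}. Thus $\int_\R ke^{\gamma t}dt=0$. For large $T$, \eqref{tail} and \eqref{pos} now give
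\[
cT^{-l}\le\int_T^\infty k_0e^{\gamma t}\,dt=-\int_{-\infty}^Tke^{\gamma t}\,dt\le C\eps^2e^{\gamma T}.
\]
So \eqref{key} holds in this case too.

\smallskip
\noindent{\bf Step 4: conclusion.} Let $\gamma'>\gamma$ and $T=2\log(1/\eps)/\gamma'$. For small $\eps$, inequality \eqref{key} fails. Hence no admissible kernel of integral at most $\eps$ has $r(\alpha)>1/T$. It follows that $\limsup r_*(\eps)\log(1/\eps)\le\gamma/2$.

Conversely, choose $T$ in Theorem \ref{kernel} so that $Ce^{-(d-\xi)\vartheta T}=\eps$. Theorem \ref{decay} gives $\liminf r_*(\eps)\log(1/\eps)\ge(d-\xi)\vartheta$. It remains to let $d\uparrow\gamma$, $\xi\downarrow0$ and $\vartheta\uparrow1/2$.
\end{proof}

\begin{remark}\label{sign}
The restriction $\theta<1/2$ enters Section \ref{secC} only through \eqref{Psi}. For any $0<\vartheta<\theta<1$, Steps 1--3 there still give a real kernel of size $\exp(-(1+o(1))t\log t/T)$ for which $\Delta$ has no zeros. Its $L^1$ norm is $O(e^{-(d-\xi)\vartheta T})$, since $A$ is bounded and vanishes before $\theta$. So, without a sign condition, the eigenvalues can be removed with $T^{-1}\log(1/\eps)$ arbitrarily close to $\gamma$. For non-negative kernels, the argument above stops this quantity at $\gamma/2+o(1)$. Monotonicity and convexity cost nothing further at this order.
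\end{remark}

\section{Application to the Kuramoto-Sivashinsky equation}\label{secKS}

The paper \cite{CGSV} also treats the system
\begin{equation}\label{KS}
\left\{
\begin{array}{l}
y_t+\nu_0y_{xxxx}+\nu_1yy_x+\nu_2y_{xx}=0,\\
y(0,t)=y(1,t)=y_{xx}(1,t)=0,\\
y_{xx}(0,t)=\nu_3y_x(0,t)+\displaystyle\int_0^\infty\alpha(s)\,y_x(0,t-s)\,ds.
\end{array}\right.
\end{equation}
Its hypothesis $\mathbf{(\tilde H)}$ asks that $\nu_0,\nu_3>0$, that $0<\nu_2<\pi^2\nu_0$, and that (H1)--(H3) hold with the bound on $\alpha_0$ replaced by $(1-\nu_0)^2\alpha_0<2\nu_0\nu_3$. The decay estimates obtained there have the same form as for \eqref{sys}. However, Corollary \ref{rapid} has no analogue. Put
\[
\gamma_{\rm KS}=\min\big\{\nu_0\|u''\|^2-\nu_2\|u'\|^2:\ u\in H^2(I)\cap H_0^1(I),\ u'(0)=0,\ \|u\|=1\big\}.
\]

\begin{theorem}
Fix $\nu_0>0$, $\nu_1\in\R$ and $0<\nu_2<\pi^2\nu_0$. Consider the exponents $\mu$ such that, for some $(\nu_3,\alpha)$ satisfying $\mathbf{(\tilde H)}$ and some $C$, all small solutions of \eqref{KS} obey $E(t)\le Ce^{-\mu t}E(0)$. Their supremum is $2\gamma_{\rm KS}$.
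\end{theorem}

\begin{proof}
For $k>0$, let $\Lambda(k)$ be the minimum of $\nu_0\|u''\|^2-\nu_2\|u'\|^2+\nu_0ku'(0)^2$ over $u\in H^2\cap H_0^1$ with $\|u\|=1$. This form is coercive, because $\pi\|u'\|\le\|u''\|$. The function $\Lambda$ is concave, hence continuous, and $0<\Lambda\le\gamma_{\rm KS}$. As $k\to\infty$, the minimizers stay bounded in $H^2$ and $u'(0)\to0$, so $\Lambda(k)\to\gamma_{\rm KS}$. A minimizer satisfies
\[
\nu_0u''''+\nu_2u''=\Lambda(k)u,\qquad u''(0)=ku'(0),\qquad u''(1)=0.
\]

Suppose that the estimate holds with $\mu>2\gamma_{\rm KS}$. The linear estimates and the small data theory of \cite[Theorems 5.2 and 5.3]{CGSV} give \eqref{quad} for small solutions of \eqref{KS}. So the estimate passes to the linearized system, and \eqref{hist} gives $\beta=O(e^{-\mu t})$.

The function $\lambda+\Lambda(\nu_3+\hat\alpha(\lambda))$ is then continuous on $[-\gamma_{\rm KS},0]$. It is non-positive at the left end and positive at the right end, so it has a zero $\lambda$. With the corresponding minimizer $u$, the function $e^{\lambda t}u$ solves the linearized system. Its history belongs to $L_\beta$, since $2|\lambda|<\mu$. Its energy is a positive multiple of $e^{2\lambda t}$, a contradiction.

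Conversely, take $\alpha(s)=\delta e^{-4\gamma_{\rm KS}s}$. With $\zeta$ and $g$ as in Section \ref{secP},
\[
E'=-\big(\nu_0\|y_{xx}\|^2-\nu_2\|y_x\|^2+\nu_0\nu_3\zeta^2\big)+(1-\nu_0)\zeta g-2\gamma_{\rm KS}\|\eta\|_{L_\beta}^2,
\]
and $g^2\le\delta\|\eta\|_{L_\beta}^2$. For small $\delta$, hypothesis $\mathbf{(\tilde H)}$ holds and
\[
(1-\nu_0)\zeta g\le\tfrac12\nu_0\nu_3\zeta^2+\gamma_{\rm KS}\|\eta\|_{L_\beta}^2.
\]
Thus $E'\le-2\Lambda(\nu_3/2)E$. Letting $\nu_3\to\infty$ ends the proof.
\end{proof}

\section{Concluding discussion}\label{secD}

The two systems of \cite{CGSV} satisfy the same kind of multiplier estimates, but they have different limits. For the KS system, the decay rate is capped by the first eigenvalue of the problem clamped at the controlled end. For the non-critical KdVB system, an admissible memory of small mass $\eps$ can produce the decay $\exp(-rt\log t)$, and the best $r$ is asymptotic to $\gamma/(2\log(1/\eps))$.

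These statements concern large times. We have not estimated the constants $C$ and $\delta$ in \eqref{rate}, which depend on the kernel. The optimality statement concerns estimates that are uniform for small data, and it does not exclude exceptional faster solutions for other kernels. The exact value of $r_*(\eps)$ for fixed $\eps$ remains open.

\begin{thebibliography}{99}

\bibitem{BCV} L. Baudouin, E. Cr\'epeau and J. Valein, Two approaches for the stabilization of nonlinear KdV equation with boundary time-delay feedback, IEEE Trans. Automat. Control 64 (2019), 1403--1414.

\bibitem{dB} N. G. de Bruijn, The asymptotic behaviour of a function occurring in the theory of primes, J. Indian Math. Soc. 15 (1951), 25--32.

\bibitem{CC} E. Cerpa and E. Cr\'epeau, Rapid exponential stabilization for a linear Korteweg-de Vries equation, Discrete Contin. Dyn. Syst. Ser. B 11 (2009), 655--668.

\bibitem{CGSV} B. Chentouf, A. Guesmia, M. A. Sep\'ulveda Cort\'es and R. V\'ejar Asem, Boundary stabilization of the Korteweg-de Vries-Burgers equation with an infinite memory-type control and applications: a qualitative and numerical analysis, arXiv:2312.11950.

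\bibitem{CP} V. V. Chepyzhov and V. Pata, Some remarks on stability of semigroups arising from linear viscoelasticity, Asymptot. Anal. 46 (2006), 251--273.

\bibitem{CDP} M. Conti, F. Dell'Oro and V. Pata, Some unexplored questions arising in linear viscoelasticity, J. Funct. Anal. 282 (2022), 109422.

\bibitem{CL} J.-M. Coron and Q. L\"u, Local rapid stabilization for a Korteweg-de Vries equation with a Neumann boundary control on the right, J. Math. Pures Appl. 102 (2014), 1080--1120.

\bibitem{Da} C. M. Dafermos, Asymptotic stability in viscoelasticity, Arch. Rational Mech. Anal. 37 (1970), 297--308.

\bibitem{Ho} L. H\"ormander, The Analysis of Linear Partial Differential Operators I, Springer, 1983.

\bibitem{MC} S. Marx and E. Cerpa, Output feedback stabilization of the Korteweg-de Vries equation, Automatica 87 (2018), 210--217.

\bibitem{Ng} H.-M. Nguyen, Rapid and finite-time boundary stabilization of a KdV system, preprint, 2024.

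\bibitem{Ro} L. Rosier, Exact boundary controllability for the Korteweg-de Vries equation on a bounded domain, ESAIM Control Optim. Calc. Var. 2 (1997), 33--55.

\bibitem{St} O. J. Staffans, Stabilization of a distributed system with a stable compensator, Math. Control Signals Systems 5 (1992), 1--22.

\bibitem{YBL} D. C. Youla, J. J. Bongiorno and C. N. Lu, Single-loop feedback-stabilization of linear multivariable dynamical plants, Automatica 10 (1974), 159--173.

\bibitem{Zh} B.-Y. Zhang, Boundary stabilization of the Korteweg-de Vries equation, in: Control and Estimation of Distributed Parameter Systems: Nonlinear Phenomena, Birkh\"auser, 1994, 371--389.

\end{thebibliography}

\end{document}
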